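# A Zero–One Law for Submodular Information Gain in Collaborative Active Learning with C¹ Kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

In collaborative active learning, agents pool noisy observations of a Gaussian process, and each agent values them by the information gain (IG) on its own target. The near-optimality of the FAIR acquisition function (Xu et al., 2023) rests on the submodularity of a weighted sum of these IGs. Its authors obtain submodularity from conditional independence and ask for a weaker condition. We show that no useful weaker condition exists when the kernel is strictly positive definite and continuously differentiable, and observations range over a connected open region. The weighted sum is then submodular if and only if *each* target either determines the process on the region or is independent of it there. We also settle the Matérn family: with finite targets and an open region, submodularity holds for every choice of targets if the dimension is one and the smoothness is at most 1/2, and for no choice otherwise. Finally, for finite instances with prior variance at most one and noise variance λ, we place the worst-case approximation ratio of FAIR between $1-e^{-\gamma}$ and $\gamma=\lambda/(1+\lambda)$. In the example giving the upper bound, collaboration harms every agent.

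## 1 INTRODUCTION

Researchers often want to learn about inputs that they cannot measure. Xu et al. (2023) model this as *collaborative active learning*. Each agent has a *support*, where it can observe a Gaussian process (GP), and a *target*, where it wants to predict. Their acquisition function, FAIR, greedily maximises a weighted sum of the agents' information gains. Their Lemma 6 gives it a $1-1/e$ guarantee, which their analysis of *individual rationality* (IR) then uses.

That lemma needs submodularity, which they derive by assuming that observations are conditionally independent given each target. The assumption holds when the targets contain the supports. However, the motivation for collaborating is that supports are far from targets. Their Appendix A.10 discusses this tension and leaves open whether a less restrictive condition gives submodularity.

We therefore ask *how far conditional independence can be relaxed*. Particular instances without submodularity are known (Krause and Guestrin, 2005; Hübotter et al., 2024). They leave room for conditions based on distant targets, large noise or well-chosen weights. For smooth kernels on continuous supports, we rule out all such conditions.

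The next question is *whether rough kernels behave differently*. On the line, some do, and they need no assumption on the targets. In higher dimensions, rough Matérn kernels fail for every finite target.

Since submodularity is only a sufficient condition for near-optimality, we finally ask *how much FAIR actually loses without it*.

Our contributions, for strictly positive definite kernels and positive noise variance, are the following.

- For $C^1$ kernels on a connected open region, the FAIR objective is submodular exactly when every agent either satisfies conditional independence or can learn nothing from the region (Sec. 3.1).
- In dimension at least two, for a class of rough stationary kernels, the objective with finite targets is not submodular on any open region (Sec. 3.2).
- We characterise the kernels that give submodularity for all finite targets and all noise levels, and we classify the Matérn family (Sec. 3.3).
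- For finite instances with prior variance at most one, we determine the worst-case ratio of FAIR up to a factor $1+O(\lambda)$, for any number $n\ge2$ of agents and any weights (Sec. 4).

## 2 PRELIMINARIES

**GP and information gain.** Let $f$ be a centred GP on $\mathcal X$ with kernel $K$. Throughout, $K$ is *strictly positive definite*: its Gram matrices on distinct points are nonsingular. A *design* $X$ is a finite multiset of inputs. Its observations $y_X$ carry independent $\mathcal N(0,\lambda)$ noise, where $\lambda>0$.

Agent $i\in\{1,\dots,n\}$ has a support $\mathcal S_i$ and a nonempty target $\mathcal T_i$. Targets are finite in Xu et al. (2023), but Theorem 1 also allows infinite ones. Let
$$G_i(x,x'):=\operatorname{Cov}\big(f(x),f(x')\mid f_{\mathcal T_i}\big).$$
Write $K_X$ and $G_{i,X}$ for Gram matrices. Write $K(x,x'\mid X)$ and $G_i(x,x'\mid X)$ for the covariances after also conditioning on $y_X$. The IG of agent $i$ is
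$$\mathrm{IG}_i(X):=\mathbb I[f_{\mathcal T_i};y_X]=\tfrac12\log\det(K_X+\lambda\mathbf I)-\tfrac12\log\det(G_{i,X}+\lambda\mathbf I).$$

**Coordinated acquisition.** Fix weights $w_i>0$ with $\sum_iw_i=1$. They are the reciprocals of the sharing coefficients of Xu et al. (2023). Put $F:=\sum_iw_i\mathrm{IG}_i$. Starting from $X_0=\emptyset$, FAIR sets
$$X_k:=X_{k-1}+\operatorname*{argmax}_{\vec x\in\mathcal S_1\times\dots\times\mathcal S_n}F(X_{k-1}+\vec x).\tag{1}$$

**Submodularity.** We call $F$ *submodular on* $U\subseteq\mathcal X$ if, for all designs $X$ in $U$ and all $x,x'\in U$,
$$F(X+x)+F(X+x')\ge F(X+x+x')+F(X).\tag{2}$$
The standard greedy analysis (Nemhauser et al., 1978) uses this property on $\bigcup_i\mathcal S_i$.

If $K$ is continuous and $U\subseteq\mathbb R^d$ is open, a violation of Eq. (2) survives small perturbations of the points. Our negative results therefore also hold when repeated inputs are forbidden, and on every sufficiently fine discretisation of $U$. Open sets are always assumed nonempty.

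## 3 WHEN IS THE COORDINATED OBJECTIVE SUBMODULAR?

All proofs are in Appendix A. The results of this section include the single-agent case $n=1$. They start from one necessary condition.

**Lemma 1.** If $F$ is submodular on $U$, then for all designs $X$ in $U$ and all $x,x'\in U$,
$$\textstyle\sum_iw_i\,G_i(x,x'\mid X)^2\le K(x,x'\mid X)^2 .$$

To illustrate, take the squared exponential kernel $e^{-(x-x')^2/2}$ on the line, one observation at $0$, and $h=\sqrt{\log(1+\lambda)}$. Then $K(h,-h\mid X)=0$, whereas
$$K(\pm h,t\mid X)=e^{-(t^2+h^2)/2}\big(e^{\pm ht}-e^{-h^2}\big).$$
Conditioning on a singleton target $t\ne\pm h$ thus correlates $f(h)$ with $f(-h)$, and submodularity fails. For larger targets, the contributions of different target points might cancel. The main task is to exclude this.

### 3.1 A Zero–One Law for Smooth Kernels

**Theorem 1 (Zero–one law).** Let $U\subseteq\mathbb R^d$ be open and connected, and let $K$ be continuously differentiable on $U\times U$. Fix any targets, weights and $\lambda>0$. Then $F$ is submodular on $U$ if and only if each agent $i$ satisfies one of the following:

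1. $G_i=0$ on $U\times U$, so the target determines $f$ on $U$;
2. $G_i=K$ on $U\times U$, so the target is independent of $f$ on $U$.

Conditional independence on $U$ means that $G_i(x,x')=0$ for $x\ne x'$. By continuity, this is exactly case 1. In case 2, $\mathrm{IG}_i$ vanishes on all designs in $U$. So the assumption of Xu et al. (2023) is necessary for every agent that can learn anything from $U$. The kernel need not be stationary.

We make two observations. First, a finite target never satisfies case 1. A single agent whose finite target is correlated with $f$ somewhere on $U$ therefore destroys submodularity. This holds however small its weight, however distant its target, and whatever the other targets are.

Second, all agents in case 1 have the same IG on $U$, namely $\frac12\log\det(\mathbf I+K_X/\lambda)$. Hence, if the supports lie in $U$ and $F$ is submodular on $U$, the sharing coefficients have no effect on Eq. (1).

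The proof uses only three distinct inputs at a time. We tune the number of repetitions at one input so that the posterior covariance of the other two nearly vanishes. By Lemma 1, it must also nearly vanish given the target. This yields a differential equation linking the prior and conditional correlations. The equation forces the fraction of variance explained by the target to be zero or one.

### 3.2 Rough Kernels in Two or More Dimensions

Theorem 1 does not cover kernels with a cusp, such as $e^{-\|x-x'\|}$. These meet a different obstruction.

**Theorem 2.** Let $d\ge2$ and $K(x,x')=\kappa(x-x')$ on $\mathbb R^d$. Suppose that $\kappa$ is real analytic away from $0$, and that
$$\kappa(x)=1-c\|x\|^\alpha+o(\|x\|^\alpha)\quad\text{as }x\to0,$$
with $c>0$ and $0<\alpha<2$. If all targets are finite, then for all weights and all $\lambda>0$, $F$ is not submodular on any open set.

The proof relies on the following construction.

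**Lemma 2.** Let $K$ be as in Theorem 2. For every $\ell$ and every open $U$, there are a finite set $A\subset U$ and points $x_1,\dots,x_\ell\in U\setminus A$ such that $\operatorname{Cov}(f(x_j),f(x_l)\mid f_A)<0$ for all $j\ne l$.

Under submodularity, the part of this covariance explained by the targets must also be nonpositive off the diagonal. That part has rank at most $\sum_i|\mathcal T_i|$, which is too small when $\ell$ is large.

### 3.3 Kernels That Need No Assumption on the Targets

**Definition 1 (Attractive kernel).** $K$ is *attractive* if, for every finite $V\subseteq\mathcal X$, there is a diagonal matrix $E$ of signs such that $EK_V^{-1}E$ has no positive off-diagonal entry.

**Proposition 1.** The following are equivalent:

1. $K$ is attractive.
2. IG is submodular on $\mathcal X$ for every finite target and every $\lambda>0$.
3. IG is submodular on $\mathcal X$ for every singleton target and every $\lambda>0$.

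For attractive kernels, the $1-1/e$ guarantee of FAIR therefore holds without conditional independence, at any distance between supports and targets. Together, the three results give a complete answer for the Matérn family.

**Corollary 1.** Let $K$ be the isotropic Matérn kernel on $\mathbb R^d$ with smoothness $\nu\in(0,\infty]$, where $\nu=\infty$ denotes the squared exponential kernel. Fix any open $U$, finite targets, weights and $\lambda>0$. Then
$$F\text{ is submodular on }U\iff d=1\text{ and }\nu\le1/2 .$$

The kernel $e^{-|x-x'|}$ on the line ($\nu=1/2$) is Lipschitz. So continuous differentiability in Theorem 1 cannot be weakened to Lipschitz continuity.

## 4 CONSEQUENCES FOR NEAR-OPTIMALITY AND INDIVIDUAL RATIONALITY

In this section, supports and targets are finite, $K(x,x)\le1$, and $\gamma:=\lambda/(1+\lambda)$. Let $\mathrm{OPT}_k$ be the maximum of $F$ over designs with $k$ observations from each support. Ties in Eq. (1) may be broken arbitrarily.

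**Proposition 2.** For every $n$ and every iteration $k$, FAIR satisfies $F(X_k)\ge(1-e^{-\gamma})\,\mathrm{OPT}_k$.

This bound needs no submodularity, but it vanishes with the noise. The next result shows that the loss is real. Let $X^{(i)}_m$ be the data that agent $i$ collects alone in $m$ steps, by greedily maximising $\mathrm{IG}_i$ over $\mathcal S_i$.

**Proposition 3.** Let $K(x,x')=e^{-\|x-x'\|^2/2}$ on $\mathbb R^2$. Fix $n\ge2$, any weights, and $\lambda,\delta,\varepsilon>0$. There are a budget $m$, supports and targets, with every support at distance at least $\delta$ from every target, such that
$$0<\mathrm{IG}_i(X_m)\le(\gamma+\varepsilon)\,\mathrm{IG}_i\big(X^{(i)}_m\big)\qquad\text{for every agent }i .$$

In the example, each agent's useful measurements share a common offset that masks their signal. An agent working alone learns the offset and then gains quickly. FAIR instead assigns it measurements that help a neighbour slightly more in the current iteration, so no offset is ever learned.

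For small $\varepsilon$, IR thus fails for all agents at once. The union of the individual designs is feasible, so also $F(X_m)\le(\gamma+\varepsilon)\mathrm{OPT}_m$. The worst-case ratio of FAIR therefore lies in
$$[\,1-e^{-\gamma},\ \gamma\,]\subseteq[\,\gamma(1-\gamma/2),\ \gamma\,].$$
It is below $1-1/e$ whenever $\lambda<e-1$. The simultaneous harm is nearly the worst possible: by Proposition 2, some agent always receives at least a fraction $1-e^{-\gamma}$ of its best individual IG.

## 5 RELATED WORK

**Submodularity of information gain.** Krause and Guestrin (2005) prove that conditional independence suffices and show that submodularity can fail without it. Alexanderian and Maio (2026) prove submodularity for infinite-dimensional linear Gaussian inverse problems with uncorrelated errors, where the target is the whole parameter. Levine and How (2013) study sensor selection when only some Gaussian variables are of interest. Zhang et al. (2016) obtain approximate submodularity for a related criterion by keeping candidate inputs far apart.

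Closest to our setting, Hübotter et al. (2024) assume submodularity for their main convergence theorem. They verify it for IG when the target contains the support, and they give an instance where it fails. We know of no earlier necessity result for a given, arbitrary target. Theorem 1 shows that, for $C^1$ kernels on connected open supports, their verified case is essentially the only one.

**Attractive Gaussian models.** Das and Kempe (2008) obtain submodularity of variance reduction from the absence of suppressor variables. Ma et al. (2012) verify that condition for graph-Laplacian fields and relate these fields to nonnegative conditional covariances. The sufficiency part of Proposition 1 applies their entrywise matrix comparison to IG.

Definition 1 is the classical criterion for a squared Gaussian vector to be infinitely divisible (Griffiths, 1984; Bapat, 1989). Its links to Green functions and to positivity of resolvents are also known (Eisenbaum and Kaspi, 2006; Eisenbaum, 2014). We regard Proposition 1 as an adaptation of this theory. On its own, it gives only *some* bad target and noise level for a non-attractive kernel. Theorems 1 and 2 treat every given finite target, every noise level and every weighted sum. The sign computation in Lemma 2 is the one behind the failure of maximum principles for higher-order fractional Laplacians (Abatangelo et al., 2018).

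**Greedy selection without submodularity.** Proposition 2 follows the spectral approach of Das and Kempe (2011), who treat single-element steps in regression. Jagalur-Mohan and Marzouk (2021) analyse batches ranked by individual gains, with bounds that depend on the batch size. FAIR optimises each batch jointly, and our bound does not depend on $n$. Cohen and Shao (2023) show that a greedy rule violates IR in a different model, where agents pay for label queries.

## 6 DISCUSSION AND CONCLUSION

For $C^1$ kernels on connected open supports, the question of Xu et al. (2023) has a negative answer: submodularity requires conditional independence of every agent that can learn anything. For attractive kernels, the assumption can be dropped entirely.

Our results have three limitations. The negative results concern submodularity over all finite designs, and we do not bound the size of a violating design, so a version restricted to a small budget may still hold. Theorem 2 covers only finite targets. Finally, Proposition 3 is a worst-case construction with distant targets and small absolute gains, so it does not contradict the good empirical performance reported for FAIR.

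## A PROOFS AND DERIVATIONS

### A.1 Standard Lemmas

**Lemma 3 (Rankin, 1955).** A family of nonzero vectors in $\mathbb R^r$ with pairwise nonpositive inner products has at most $2r$ members.

*Proof.* Project onto the orthogonal complement of one member. The other inner products stay nonpositive, and at most one other member becomes zero. Induct on $r$. □

**Lemma 4 (Di Nezza et al., 2012, Proposition 3.4, polarised).** For $0<\alpha<2$ there is $c_\alpha>0$ such that all real $\phi,\psi\in H^{\alpha/2}(\mathbb R^2)$ satisfy
$$\int\|\xi\|^\alpha\hat\phi\,\overline{\hat\psi}\,d\xi=c_\alpha\iint\frac{(\phi(u)-\phi(v))(\psi(u)-\psi(v))}{\|u-v\|^{2+\alpha}}\,du\,dv .$$

**Lemma 5.** If $J\succeq0$ and $0\preceq M\preceq\mathbf I$, then $\log\det(\mathbf I+J^{1/2}MJ^{1/2})\ge\operatorname{tr}[M\log(\mathbf I+J)]$.

*Proof.* The left side is concave in $M$ and the right side is linear. Since $M$ is a convex combination of orthogonal projections, we may assume it is one. Let $(e_j)$ be an orthonormal basis of its range that diagonalises $MJM$. The left side equals $\sum_j\log(1+e_j^\top Je_j)$. By Jensen's inequality, this is at least $\sum_je_j^\top\log(\mathbf I+J)e_j$. □

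### A.2 Proof of Lemma 1

Let $\rho$ be the correlation of fresh observations at $x$ and $x'$ given $y_X$. Let $\rho_i$ be their correlation given $y_X$ and $f_{\mathcal T_i}$. With $\varphi(s):=-\frac12\log(1-s)$, the left side of Eq. (2) minus the right side equals
$$\textstyle\varphi(\rho^2)-\sum_iw_i\varphi(\rho_i^2).$$
Since $\varphi$ is convex and strictly increasing, Eq. (2) gives $\sum_iw_i\rho_i^2\le\rho^2$. Now
$$\rho^2=\frac{K(x,x'\mid X)^2}{(K(x,x\mid X)+\lambda)(K(x',x'\mid X)+\lambda)} .$$
The same formula with $G_i$ in place of $K$ gives $\rho_i^2$, and its denominator is no larger. The claim follows. □

### A.3 Proof of Theorem 1

In cases 1 and 2, $\mathrm{IG}_i$ equals $\frac12\log\det(\mathbf I+K_X/\lambda)$ and $0$, respectively. Both are submodular, which proves sufficiency.

For necessity, fix an agent $i$ and write $G=G_i$. Lemma 1 gives
$$|G(x,y\mid X)|\le w_i^{-1/2}\,|K(x,y\mid X)| .\tag{3}$$

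**Notation.** View random variables as vectors in $L^2$. Let $u(x):=f(x)/\sqrt{K(x,x)}$, and let $p(x)$ be its projection onto the closed span of $f_{\mathcal T_i}$. Define $\sigma(x)\in[0,1]$ by
$$\sigma(x)^2:=1-\|p(x)\|^2=G(x,x)/K(x,x).$$
These functions are continuous on $U$. We will show that $\sigma(x_0)>0$ implies $\sigma(x_0)=1$. Since $U$ is connected, it follows that $\sigma\equiv0$ or $\sigma\equiv1$, which are cases 1 and 2.

Suppose $\sigma(x_0)>0$. Let $r$ and $q$ be the correlation functions of $K$ and $G$. Choose a closed ball $D\subset U$ centred at $x_0$ such that $\sigma>0$ on $D$ and $r,q\ge1/2$ on $D\times D$. Put
$$b:=-\log r,\qquad a:=-\log q,\qquad s:=\sigma^{-2}.$$
Below, all points lie in $D$, all estimates are uniform on $D$, and $C$ denotes constants that may change between occurrences.

The function $b$ is $C^1$, nonnegative and zero on the diagonal, so its gradient vanishes there. Hence
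$$\eta(h):=\sup_{\|x-y\|\le h}\|\nabla_xb(x,y)\|\to0\quad\text{as }h\to0 .$$
Pythagoras' theorem applied to $u(x)-u(y)$ gives
$$2(1-r)=\|p(x)-p(y)\|^2+(\sigma(x)-\sigma(y))^2+2\sigma(x)\sigma(y)(1-q),\tag{4}$$
where $r$ and $q$ are evaluated at $(x,y)$. In particular, $a\le2(1-q)\le C(1-r)\le Cb$. Therefore
$$0\le a(x,y),\,b(x,y)\le Ch\eta(h)\qquad\text{if }\|x-y\|\le h.\tag{5}$$

**Step 1: a differential equation.** Let $X$ consist of $N$ copies of $z$, and put $\tau:=\lambda/(NK(z,z))$. Then
$$\frac{K(x,y\mid X)}{\sqrt{K(x,x)K(y,y)}}=r(x,y)-\frac{r(x,z)r(z,y)}{1+\tau},$$
$$\frac{G(x,y\mid X)}{\sqrt{G(x,x)G(y,y)}}=q(x,y)-\frac{q(x,z)q(z,y)}{1+s(z)\tau}.$$
For $\tau\le1$, all four terms on the right lie in a compact subinterval of $(0,\infty)$, where the logarithm is bi-Lipschitz. So Eq. (3) implies
$$\begin{aligned}&\big|a(x,y)-a(z,y)-a(x,z)-\log(1+s(z)\tau)\big|\\&\qquad\le C\,\big|b(x,y)-b(z,y)-b(x,z)-\log(1+\tau)\big| .\end{aligned}\tag{6}$$

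Let $h:=\|x-z\|>0$ be small and $t:=b(x,y)-b(z,y)$, so that $t=O(h)$. Suppose first that $t\ge0$. Choose
$$N:=\left\lceil\frac{\lambda}{K(z,z)\,(t+h^2)}\right\rceil,\qquad\text{so that }\tau=t+O(h^2).$$
By Eq. (5), the right side of Eq. (6) is $o(h)$, and so is $a(x,z)$. Hence
$$a(x,y)-a(z,y)=s(z)\big(b(x,y)-b(z,y)\big)+o(h).$$
If $t<0$, exchange $x$ and $z$. This gives the same formula, because $(s(x)-s(z))t=o(h)$. Thus $a(\cdot,y)$ is differentiable in the interior of $D$, with
$$\nabla_xa(x,y)=s(x)\,\nabla_xb(x,y).\tag{7}$$

**Step 2: $p$ is constant on $D$.** Let $\omega(h):=\sup_{\|x-y\|\le h}\|p(x)-p(y)\|$, and take $\|x-y\|\le h$. Along the segment $[y,x]$, the function $\sigma^2=1-\|p\|^2$ varies by at most $2\omega(h)$. So $|\sigma(x)\sigma(y)s(z)-1|\le C\omega(h)$ for every $z$ on the segment. Integrating Eq. (7) along it, with $a(y,y)=b(y,y)=0$, gives
$$|\sigma(x)\sigma(y)\,a(x,y)-b(x,y)|\le C\omega(h)\,h\eta(h).$$
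Insert $1-r\le b$ and $1-q\ge a-a^2/2$ into Eq. (4), and use Eq. (5):
$$\|p(x)-p(y)\|^2\le2b-2\sigma(x)\sigma(y)a+a^2\le C\omega(h)\,h\eta(h)+C\,(h\eta(h))^2 .$$
Taking the supremum and solving the quadratic inequality gives $\omega(h)\le Ch\eta(h)=o(h)$. Cutting a segment into $j$ equal parts now gives $\|p(x)-p(y)\|\le j\,\omega(\|x-y\|/j)$, which tends to $0$ as $j\to\infty$.

**Step 3: the constant is zero.** By Step 2, $s\ge1$ is constant on $D$. Eq. (7) then gives $q=r^s$, and Eq. (4) gives $1-q=s(1-r)$. Hence
$$r^s=1-s(1-r).$$
For $x\ne y$, strict positive definiteness gives $r<1$. If $s>1$, strict convexity of $r\mapsto r^s$ gives $r^s>1-s(1-r)$, a contradiction. So $s=1$ and $\sigma(x_0)=1$. □

### A.4 Proof of Lemma 2

We prove the statement for the local limit of $f$ and then transfer it to $f$.

**Step 1: the limiting field.** Let $B$ be the fractional Brownian field on $\mathbb R^2$, with covariance
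$$\|u\|^\alpha+\|v\|^\alpha-\|u-v\|^\alpha=c_1\int\frac{(e^{\mathrm i\xi\cdot u}-1)(e^{-\mathrm i\xi\cdot v}-1)}{\|\xi\|^{2+\alpha}}\,d\xi,\qquad c_1>0 .$$
Its reproducing kernel Hilbert space $\mathcal H$ consists of the real functions $\phi(u)=\int(e^{\mathrm i\xi\cdot u}-1)\chi(\xi)\,d\xi$ with $\int\|\xi\|^{2+\alpha}|\chi|^2<\infty$. The squared norm is a constant multiple of this last integral.

If $\phi$ has compact support, Fourier uniqueness applied to its increments shows that $\chi$ is a constant multiple of $\hat\phi$. Together with Fourier inversion, this identifies the compactly supported members of $\mathcal H$. They are the compactly supported functions in the Sobolev space $H^{1+\alpha/2}$ that vanish at $0$, and
$$\|\phi\|_{\mathcal H}^2\propto\int\|\xi\|^{2+\alpha}|\hat\phi|^2\,d\xi .$$

Suppose two such functions $\phi,\psi$ have disjoint supports. Lemma 4, applied to their partial derivatives, shows that $\langle\phi,\psi\rangle_{\mathcal H}$ is a positive multiple of
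$$-\iint\frac{\nabla\phi(u)\cdot\nabla\psi(v)}{\|u-v\|^{2+\alpha}}\,du\,dv .$$
Integrate by parts in both variables and use $\Delta\|u\|^{-2-\alpha}=(2+\alpha)^2\|u\|^{-4-\alpha}$. This gives
$$\langle\phi,\psi\rangle_{\mathcal H}=c_2\iint\frac{\phi(u)\psi(v)}{\|u-v\|^{4+\alpha}}\,du\,dv,\qquad c_2>0.\tag{8}$$

**Step 2: conditioning outside distant discs.** For $R\ge4$ and $j=1,\dots,\ell$, let $D_j$ be the open unit disc centred at $(jR,0)$. Let $\mathcal H_j\subset\mathcal H$ consist of the functions that vanish outside $D_j$. These spaces are isometric translates of a space that does not depend on $R$. Comparing a value of $\phi\in\mathcal H_j$ with the value at a nearest boundary point gives $\|\phi\|_\infty\le\sqrt2\,\|\phi\|_{\mathcal H}$.

The functional $\phi\mapsto\int\phi$ is therefore bounded on $\mathcal H_j$, and it is nonzero. Its representer takes a value $c_3\ne0$ at some $u_j\in D_j$. We choose the $u_j$ in the same relative position, so $c_3$ depends on neither $j$ nor $R$. If $g_j\in\mathcal H_j$ represents evaluation at $u_j$, then $\int g_j=c_3$.

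The covariance of $B$ given its values outside $\bigcup_jD_j$ is the reproducing kernel of the subspace of $\mathcal H$ that vanishes there. Smooth cutoffs show that this subspace is the direct sum of the $\mathcal H_j$. Let $\langle\cdot,\cdot\rangle_\oplus$ be the inner product that agrees with that of $\mathcal H$ on each summand and makes the summands orthogonal. By Eq. (8),
$$\langle\phi,\psi\rangle_{\mathcal H}=\langle\phi,(\mathbf I+E)\psi\rangle_\oplus\qquad\text{with }\|E\|=O(R^{-4-\alpha}).$$
For $j\ne l$, the conditional covariance of $B(u_j)$ and $B(u_l)$ is thus
$$\begin{aligned}\langle g_j,(\mathbf I+E)^{-1}g_l\rangle_\oplus&=-\langle g_j,g_l\rangle_{\mathcal H}+O(R^{-8-2\alpha})\\&=-\big(c_2c_3^2+o(1)\big)\,(|j-l|R)^{-4-\alpha}\end{aligned}$$
as $R\to\infty$. Fix $R$ so that all these covariances are negative.

Exhaust a countable dense subset of the conditioning set by finite sets. The corresponding projections converge, since $B$ is continuous in $L^2$. So the covariances remain negative given $B$ on some finite set $A_0$ outside the discs. As $B(0)=0$, we may assume $0\notin A_0$. The spectral formula then shows that the Gram matrix of $B$ on $A_0$ is nonsingular.

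**Step 3: transfer to $f$.** Regard $\mathbb R^2$ as a coordinate plane of $\mathbb R^d$ and fix $z\in U$. As $h\to0$,
$$\begin{aligned}\operatorname{Cov}\big(f(z+hu),f(z+hv)\mid f(z)\big)&=\kappa(h(u-v))-\kappa(hu)\kappa(hv)\\&=ch^\alpha\big(\operatorname{Cov}(B(u),B(v))+o(1)\big).\end{aligned}$$
Schur complements are continuous where the eliminated block is nonsingular. For small $h$, we can therefore take $A:=\{z\}\cup(z+hA_0)$ and $x_j:=z+hu_j$. □

### A.5 Proof of Theorem 2

Suppose $F$ is submodular on an open set $U$. Shrink $U$ so that it contains no target point. Let $m':=\sum_i|\mathcal T_i|$, and apply Lemma 2 with $\ell=2m'+1$. Write $K^A$ and $G_i^A$ for the kernels $K$ and $G_i$ conditioned on the noiseless values $f_A$.

Fix $t\in\mathcal T_1$. The function $K^A(\cdot,t)$ is a linear combination of the translates of $\kappa$ by the points of $A\cup\{t\}$. It is real analytic on the complement of this finite set, which is connected because $d\ge2$. It is also positive near $t$, so its zero set has empty interior. After a small perturbation of the $x_j$, we may assume
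$$K^A(x_j,t)\ne0\ \text{ for all }j,\qquad K^A(x_j,x_l)<0\ \text{ for all }j\ne l .$$

Apply Lemma 1 to the design with $N$ copies of each point of $A$, and let $N\to\infty$. By the Cauchy–Schwarz inequality, $|\sum_iw_iG_i^A|\le|K^A|$ on $U\times U$. Hence the kernel
$$\textstyle L:=K^A-\sum_iw_iG_i^A=\sum_iw_i(K^A-G_i^A)$$
satisfies $L(x_j,x_l)\le0$ for $j\ne l$.

Each $K^A-G_i^A$ is positive semidefinite of rank at most $|\mathcal T_i|$. Moreover, $L(x_j,x_j)\ge w_1K^A(x_j,t)^2/K^A(t,t)>0$. So $[L(x_j,x_l)]$ is the Gram matrix of $2m'+1$ nonzero vectors in $\mathbb R^{m'}$ with pairwise nonpositive inner products. This contradicts Lemma 3. □

### A.6 Proof of Proposition 1

Let $V$ be a finite set containing the target $\mathcal T$ and all inputs under consideration. Put $Q:=K_V^{-1}$ and $W:=V\setminus\mathcal T$. For $\mu\in[0,\infty)^V$, let $Q^\mu:=Q+\operatorname{diag}(\mu)$ and $K^\mu:=(Q^\mu)^{-1}$. Let $G^\mu$ be the inverse of the block $Q^\mu_{WW}$, padded with zeros.

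Suppose $\lambda\mu$ lists the multiplicities of a design $X$. Then $K^\mu$ and $G^\mu$ are the two posterior covariances, and $\mathrm{IG}(X)=\Phi(\mu)-\Phi(0)$, where
$$\Phi(\mu):=\tfrac12\log\det Q^\mu-\tfrac12\log\det Q^\mu_{WW}.$$

**(1)⇒(2).** Changing the signs of variables does not affect IG, so assume that $Q$ has no positive off-diagonal entry. For large $c$, we can write $Q^\mu=c(\mathbf I-P)$, where $P$ is entrywise nonnegative with spectral radius below one. Comparing the Neumann series of $P$ and $P_{WW}$ gives $0\le G^\mu\le K^\mu$ entrywise. Hence
$$2\,\partial_x\partial_{x'}\Phi=G^\mu(x,x')^2-K^\mu(x,x')^2\le0 .$$
Integrating twice gives Eq. (2).

**(2)⇒(3)** is immediate.

**(3)⇒(1).** Fix any finite $V$. Every rational $\mu$ arises from some design and some $\lambda$. By Lemma 1 with target $\{t\}$ and continuity, all $\mu$ and all $x,x',t\in V$ satisfy
$$\left|K^\mu(x,x')-\frac{K^\mu(x,t)K^\mu(t,x')}{K^\mu(t,t)}\right|\le|K^\mu(x,x')| .$$
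So whenever $K^\mu(x,t)K^\mu(t,x')$ is nonzero, $K^\mu(x,x')$ is nonzero and has the same sign.

It follows that $K^\mu(x,x')\ne0$ defines an equivalence relation. Its classes are the irreducible blocks of $K^\mu$, and hence those of $Q^\mu$, so they do not depend on $\mu$. In each class, fix a point $t$ and change signs so that $K(x,t)>0$ throughout the class. Then $K$ is positive within each class. By continuity, so is every $K^\mu$.

Finally, fix $x\ne x'$. Set $\mu=0$ at these two points and let $\mu\to\infty$ elsewhere. The $\{x,x'\}$ block of $K^\mu$ converges to the inverse of the same block of $Q$. The off-diagonal entry of this inverse is nonnegative, so $Q(x,x')\le0$. □

### A.7 Proof of Corollary 1

By rescaling, we may take unit variance and any convenient length scale.

**Case $\nu>1/2$.** The kernel is $C^1$ and everywhere positive. Positivity excludes case 2 of Theorem 1, and finiteness of the targets excludes case 1. Apply that theorem to a ball inside $U$.

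**Case $\nu\le1/2$, $d\ge2$.** Theorem 2 applies with $\alpha=2\nu$.

**Case $\nu\le1/2$, $d=1$.** We show that $K$ is attractive by the standard contraction argument for Dirichlet forms. The squared norm in its reproducing kernel Hilbert space is proportional to $\int(1+\xi^2)^\theta|\hat\phi|^2$, where $\theta=\nu+1/2\le1$. For $\theta=1$, this is proportional to $\int(\phi^2+\phi'^2)$. For $\theta<1$,
$$(1+\xi^2)^\theta=1+\frac{\theta}{\Gamma(1-\theta)}\int_0^\infty\mathbb E[1-\cos(\xi Z_t)]\,e^{-t}t^{-1-\theta}\,dt,\qquad Z_t\sim\mathcal N(0,2t).$$
So the squared norm is proportional to $\|\phi\|_2^2$ plus a nonnegative mixture of the terms $\|\phi(\cdot+v)-\phi\|_2^2$. In both cases, replacing $\phi$ by $|\phi|$ does not increase the norm.

The quantity $v^\top K_V^{-1}v$ is the least squared norm of an interpolant of $v$ on $V$. Hence $|v|^\top K_V^{-1}|v|\le v^\top K_V^{-1}v$. Taking $v=e_x-e_{x'}$ gives $K_V^{-1}(x,x')\le0$. Proposition 1 makes each $\mathrm{IG}_i$, and so $F$, submodular. □

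### A.8 Proof of Proposition 2

Fix a design $X$, and let $O$ attain $\mathrm{OPT}_k$. Form a random batch $Y$ by taking one of each agent's $k$ observations in $O$, uniformly and independently. We claim that, for every $i$,
$$\mathbb E[\mathrm{IG}_i(X+Y)-\mathrm{IG}_i(X)]\ge\frac\gamma k\,[\mathrm{IG}_i(X+O)-\mathrm{IG}_i(X)].\tag{9}$$

Condition on $y_X$ and whiten $f_{\mathcal T_i}$ to $\theta\sim\mathcal N(0,\mathbf I)$. After centring, $y_O=H\theta+\zeta$. Here $\zeta$ is independent of $\theta$ and has covariance $\Gamma+\lambda\mathbf I$, where $\Gamma\succeq0$ has diagonal entries at most one. The gain from $Y\subseteq O$ is $\frac12\log\det(\mathbf I+J_Y)$, where $J_Y:=H_Y^\top(\Gamma_{YY}+\lambda\mathbf I)^{-1}H_Y$. We have
$$v^\top J_Yv=\max_{z\text{ supported on }Y}\big[2z^\top Hv-z^\top(\Gamma+\lambda\mathbf I)z\big].\tag{10}$$
In particular, $0\preceq J_Y\preceq J:=J_O$.

Fix $v$, and let $z$ attain the maximum for $O$. Then $z^\top Hv=z^\top(\Gamma+\lambda\mathbf I)z=v^\top Jv$. Let $z_Y$ be $z$ with the entries outside $Y$ set to zero, so that $\mathbb Ez_Y=z/k$. The vector $\Gamma^{1/2}z_Y$ is a sum of $n$ independent vectors, whose second moments total at most $\|z\|^2/k$. Hence
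$$\mathbb E\big[z_Y^\top(\Gamma+\lambda\mathbf I)z_Y\big]\le\frac{z^\top\Gamma z}{k^2}+\frac{(1+\lambda)\|z\|^2}{k}\le\frac{v^\top Jv}{\gamma k}.$$
Substituting $\gamma z_Y$ into Eq. (10) gives $\mathbb EJ_Y\succeq(\gamma/k)J$.

On the range of $J$, write $J_Y=J^{1/2}M_YJ^{1/2}$. Then $0\preceq M_Y\preceq\mathbf I$ and $\mathbb EM_Y\succeq(\gamma/k)\mathbf I$. Taking expectations in Lemma 5 proves Eq. (9).

Every realisation of $Y$ is a candidate in Eq. (1). Summing Eq. (9) with the weights $w_i$ and using the monotonicity of $F$ gives
$$F(X_j)-F(X_{j-1})\ge\frac\gamma k\,\big(\mathrm{OPT}_k-F(X_{j-1})\big).$$
After $k$ iterations, the remaining gap is at most $(1-\gamma/k)^k\,\mathrm{OPT}_k\le e^{-\gamma}\,\mathrm{OPT}_k$. □

### A.9 Proof of Proposition 3

**Construction.** Choose $m\ge2$ and $\varepsilon'>0$ such that
$$\frac{\gamma(1+\varepsilon')}{1-1/(\lambda+m)}<\gamma+\varepsilon.\tag{11}$$
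Let $v_1,\dots,v_m$ be distinct unit vectors in the plane. For large $R$, define $R_i,R_i'>0$ by
$$e^{-R_i^2}=e^{-R^2}/w_i,\qquad e^{-R_i'^2}=(1+\varepsilon')e^{-R^2}/w_i .$$
For each agent $i$, with indices taken modulo $n$, create the following groups of points.

- One *ring* with centre $c_i$. For each $j$, the point $c_i+R^{-1/2}v_j$ belongs to $\mathcal S_i$, and its partner $c_i+(R^{-1/2}+R_i)v_j$ belongs to $\mathcal T_i$.
- $m$ *pairs*. Each consists of a point of $\mathcal S_{i-1}$ and a partner in $\mathcal T_i$ at distance $R_i'$.

Place all groups at distance at least $3R$ from each other. For large $R$, supports and targets are at least $\delta$ apart.

**Limit of the IGs.** Let $R\to\infty$. Then $K_{\mathcal T_i}\to\mathbf I$. The covariance of two distinct support points tends to one if they lie in the same ring, and to zero otherwise.

For a support point $x$ and $t\in\mathcal T_i$, the quantity $e^{R^2}w_iK(x,t)^2$ equals $1$ for ring partners and $1+\varepsilon'$ for pair partners. In all other cases it tends to zero. Within a ring, this holds because the squared distance between non-partners exceeds $R_i^2$ by
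$$2R^{-1/2}(R^{-1/2}+R_i)(1-v_j\cdot v_l)\to\infty .$$

Write
$$\mathrm{IG}_i(X)=-\tfrac12\log\det\big(\mathbf I-K_{\mathcal T_i}^{-1}K_{\mathcal T_iX}(K_X+\lambda\mathbf I)^{-1}K_{X\mathcal T_i}\big),$$
and expand to first order. In dimension $\ell$, we have $(\mathbf 1\mathbf 1^\top+\lambda\mathbf I)^{-1}=\lambda^{-1}\big(\mathbf I-\mathbf 1\mathbf 1^\top/(\lambda+\ell)\big)$. Hence
$$2e^{R^2}w_i\,\mathrm{IG}_i(X)\to\Psi_i(X):=\frac1\lambda\left(\ell-\frac{\sum_jn_j^2}{\lambda+\ell}\right)+(1+\varepsilon')\sum_j\frac{n'_j}{\lambda+n'_j}.$$
Here $n_j$ counts the observations at the $j$-th point of ring $i$, and $\ell=\sum_jn_j$. Likewise, $n_j'$ counts the observations in the $j$-th pair whose partner lies in $\mathcal T_i$. Only finitely many designs fit within the budget. So every strict comparison between these limits also holds for the true objectives when $R$ is large.

**With collaboration.** The limiting objective $\sum_i\Psi_i$ is additive over groups. The first observation in a ring gains $1/(1+\lambda)$. An unused pair gains $(1+\varepsilon')/(1+\lambda)$, and a used pair gains strictly less than an unused one. By induction, every agent selects an unused pair in each of the $m$ iterations. Thus
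$$\Psi_i(X_m)=\frac{(1+\varepsilon')\,m}{1+\lambda}.$$

**Without collaboration.** The pairs in $\mathcal S_i$ contribute nothing to $\Psi_i$. After $\ell$ distinct ring points, an unused ring point gains
$$\frac1\lambda-\frac1{(\lambda+\ell)(\lambda+\ell+1)}>0,$$
and a used one gains strictly less. So agent $i$ observes each of its ring points once, and
$$\Psi_i\big(X_m^{(i)}\big)=\frac m\lambda\left(1-\frac1{\lambda+m}\right).$$

For every $i$, the ratio $\mathrm{IG}_i(X_m)/\mathrm{IG}_i(X_m^{(i)})$ therefore converges to the left side of Eq. (11). Taking $R$ large completes the proof. □
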